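# Optimal Group Selection using Global-local Shrinkage Priors: The Exact Threshold and the Effective Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a normal linear model in which $s$ of $G$ groups of regressors are active. The groups are independent and Gaussian, with arbitrary unknown covariance within each group. Their sizes may grow, so the active coefficients may be as numerous as the $n$ observations, or far more numerous. We determine the threshold for consistent group selection, including its constant. The problem behaves like a block orthogonal one with $\alpha n$ observations, where $(1-\alpha)n$ is the effective degrees of freedom of the active groups and $\alpha$ solves a Marchenko–Pastur equation. The half-thresholding rule under a global-local $g$-prior attains this threshold once the prior variance of each group is divided by the square root of its size. It does so without knowing $s$, the signal strengths or the error variance. For groups of equal size, no rule does better, even if it knows all three.

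## 1 Introduction

Regressors often come in groups, such as the levels of a factor, the basis functions of an additive component or the markers in a genomic region. The question is then which groups matter. We study it in the model
$$y=\sum_{g=1}^G X_g\beta_g+\sigma_0e,\qquad e\sim N(0,\mathbf I_n),\tag{1.1}$$
where $X_g$ is $n\times m_g$ and only the groups in an unknown set $\mathcal A$ of size $s$ have $\beta_g\ne0$.

One line of work uses penalization, starting from the group LASSO of Yuan and Lin (2006). See Huang and Zhang (2010), Lounici et al. (2011), Liu et al. (2025) and Zhang et al. (2026). These guarantees require the active coefficients to be estimable, so there must be fewer of them than observations. Sharper results are known in sequence models, which correspond to orthogonal designs (Ingster and Stepanova, 2014; Butucea et al., 2018, 2023). There a group of size $m$ can be selected when its noncentrality is of order $\log G+\sqrt{m\log G}$, which may be far too small for estimation. Ndaoud and Tsybakov (2020) carry sequence-model results over to ungrouped Gaussian designs. Ramesh et al. (2019) study support recovery without estimation, up to constants, in a model with many independent measurement matrices.

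A second line is Bayesian. Xu and Ghosh (2015) and Yang and Narisetty (2020) use spike and slab priors, and Song and Liang (2017) treat continuous shrinkage priors in ungrouped regression. The half-thresholding (HT) rule goes back to Carvalho et al. (2010) and Tang et al. (2018). Paul, Ghosh and Chakrabarti (2023), our starting point, combine it with a global-local $g$-prior on groups and prove an oracle property. They assume a block orthogonal design, bounded group sizes, known error variance, and signals above the detection limit by a power of $n$. Their simulations use independent Gaussian groups and an unknown variance, and suggest that the rule works much more widely.

This raises two questions. What does the loss of orthogonality cost? And does a one-group prior lose more than it must? When the active groups have on the order of $n$ coefficients or more, they interfere with the decision about any one group. Projecting them out can use up every degree of freedom, while treating them as noise discards information.

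Our contributions are as follows. Firstly, we identify the exact cost: the sample size is reduced by the effective degrees of freedom of the active groups. Secondly, we prove that the HT rule, after one change of scale in the prior, is consistent down to the resulting threshold. Thirdly, we prove a matching lower bound for all selection rules. It holds for each profile of signal strengths, and it also yields the minimax constant. To our knowledge this threshold has not been published for any method.

Section 2 describes the prior and the rule. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

### 1.1 Notation

All quantities may depend on $n$. Put $\ell=\log G$, $\bar m=\max_g m_g$ and $\psi_m=\ell+\sqrt{m\ell}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $\chi^2_m(\Lambda)$ for a chi-square variable with noncentrality $\Lambda$, $P_g$ for the projection on the column space of $X_g$, and $\mathcal D=(y,X)$.

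## 2 Prior Selection and the Half-Thresholding Rule

### 2.1 Hierarchical form

The likelihood is $N(X\beta,\sigma^2\mathbf I)$ and $\pi(\sigma^2)\propto1/\sigma^2$. Independently over $g$,
$$\beta_g\mid\lambda_g,\sigma\sim N\Big(0,\ \frac{\sigma^2\tau^2\lambda_g^2}{\sqrt{m_g}}\,(X_g^TX_g)^{-1}\Big),\qquad \pi(\lambda_g^2)=(\lambda_g^2)^{-a-1}L(\lambda_g^2).\tag{2.1}$$

**Assumption 1.** We have $0<a\le1$. The function $L$ is positive and continuously differentiable for large $t$, and $tL'(t)/L(t)\to0$. The global parameter satisfies
$$G\,E\min(1,\tau^2\lambda_1^2)\to0,\qquad \tau^{2a}=G^{-1+o(1)}.$$

Since $E\min(1,\tau^2\lambda_1^2)=\tau^{2a+o(1)}$, such a $\tau$ exists, and it can be chosen from $G$ alone. For the horseshoe, $a=1/2$ and $\tau=1/(G\log G)$ will do.

### 2.2 Motivation for the modification of the prior

Without the factor $m_g^{-1/2}$, (2.1) is the prior of Paul et al. (2023), a global-local version of the block $g$-prior of Som et al. (2014). Put $\kappa_g=1/(1+\tau^2\lambda_g^2)$.

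The factor is needed for large groups. Without it, under block orthogonality and known variance, the likelihood of $\kappa_g$ is $\kappa^{m_g/2}e^{-\kappa W_g/2}$, where $W_g=y^TP_gy/\sigma_0^2$. If $W_g\le1.1m_g$, this is smaller at every $\kappa\le2/3$ than at every $\kappa\ge0.99$. Hence $E(1-\kappa_g\mid\mathcal D)\le1/3+o(1)$ as $\tau\to0$. So the original rule needs a noncentrality of order $m_g$. The factor $m_g^{-1/2}$ moves the point $\kappa_g=1/2$ to the scale on which $W_g$ fluctuates under the null.

### 2.3 The half-thresholding rule

The rule keeps its usual form:
$$\widehat{\mathcal A}=\{g:\ E(1-\kappa_g\mid\mathcal D)>1/2\}.\tag{2.2}$$
The expectation is under the joint posterior of all $G$ groups and $\sigma^2$.

## 3 Main Theoretical Results

**(A1)** $X_1,\dots,X_G,e$ are independent, and the rows of $X_g$ are i.i.d. $N(0,\Gamma_g)$ with $\Gamma_g$ positive definite.

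The *strength* of group $g$ is $\rho_g=\beta_g^T\Gamma_g\beta_g/\sigma_0^2$. Let $\alpha\in(0,1]$ be the unique solution of
$$\boxed{\ n=\alpha n+\sum_{g\in\mathcal A}\frac{m_g\Lambda_g}{m_g+\Lambda_g},\qquad \Lambda_g=\alpha n\rho_g.\ }\tag{3.1}$$
We call $\alpha n$ the *effective sample size*. Equation (3.1) is the equation of Marchenko and Pastur (1967), in the form that Tse and Hanly (1999) use for linear receivers.

**(A2)** $G\to\infty$, $1\le s\le G^{1-c_0}$ for a fixed $c_0>0$, $\bar m=o(n)$, and $s\psi_{\bar m}=o(n)$.

**(A3)** $\alpha\ge\alpha_0$ and $\max_g\rho_g\le(nG)^{C_0}$ for fixed $\alpha_0,C_0>0$.

**Remark 1.** From (3.1),
$$\alpha\ge\max\Big\{1-\frac1n\sum_{g\in\mathcal A}m_g,\ \ \frac1{1+\sum_g\rho_g}\Big\}.\tag{3.2}$$
The two terms are the fractions of the sample retained by projecting out the active groups and by treating them as noise. The bound on $\alpha$ in (A3) holds if either stays away from zero. Assumption (A2) allows far more active coefficients than observations. For example, $G=n$, $s=n^{0.5}$ and $m_g=n^{0.8}$ give $n^{1.3}$ of them.

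Let $w_m>m$ solve
$$I(w_m)=\ell,\qquad I(w)=\tfrac12\{w-m-m\log(w/m)\}.$$
This is the Chernoff cutoff of a $\chi^2_m$ test at level $1/G$. Define
$$p_m(\Lambda)=P(\chi_m^2(\Lambda)\le w_m),\qquad \mathcal E_n(t)=\sum_{g\in\mathcal A}p_{m_g}(t\Lambda_g).$$
Thus $\mathcal E_n(1)$ is the expected number of active groups that these tests would miss in a block orthogonal design with $\alpha n$ observations and known variance.

### 3.1 Selection consistency of the HT procedure

**Theorem 1.** *Suppose that Assumption 1 and (A1)–(A3) hold, and that $\mathcal E_n(1-\delta)\to0$ for some $\delta\in(0,1)$. Then*
$$\max_{g\le G}\big|E(1-\kappa_g\mid\mathcal D)-1\{g\in\mathcal A\}\big|\xrightarrow{P}0,$$
*and so $P(\widehat{\mathcal A}=\mathcal A)\to1$.*

*Moreover, let $\Pi_{\mathcal A}$ be the posterior of $(\lambda_g)_{g\in\mathcal A}$ in the oracle model that contains only the active groups. The posterior of $(\lambda_g)_{g\le G}$ is within $o_P(1)$ in total variation of the product of $\Pi_{\mathcal A}$ and the prior of $(\lambda_g)_{g\notin\mathcal A}$.*

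### 3.2 Optimality of the HT procedure

In this subsection all groups have the same size $m$. Given a profile of $s$ strengths, let $\Theta_n(\delta')$ be the set of $\beta$ with exactly $s$ active groups, in any positions, whose strengths match the profile up to factors in $[1-\delta',1+\delta']$.

**Theorem 2.** *Suppose that (A1)–(A3) hold for the profile, and that $\liminf\mathcal E_n(1+\delta)>0$ for some $\delta\in(0,1)$. Then for every $\delta'\in(0,1)$,*
$$\inf_{\widetilde{\mathcal A}}\ \sup_{\beta\in\Theta_n(\delta')}P(\widetilde{\mathcal A}\ne\mathcal A)\to1 .$$
*The infimum is over all rules, including those that know the profile, $\sigma_0$ and the $\Gamma_g$.*

**Corollary 1.** *Let Assumption 1 and (A1)–(A3) hold. Suppose some rule is uniformly consistent on $\Theta_n(\delta')$ with $n$ observations. Then, for every $\delta>0$, the HT rule is consistent at the given profile with $\lceil(1+\delta)n\rceil$ observations.*

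For the minimax problem, fix $R>0$. Let $\Theta(\rho,R)$ be the set of $\beta$ with $s$ active groups, each of strength at least $\rho$, and with $\sum_g\rho_g\le R$.

**Corollary 2.** *Let Assumption 1, (A1) and (A2) hold, with $s\to\infty$ and $sm/n\to\gamma\in[0,\infty]$. Define $\alpha_*\in(0,1]$, $\Lambda_*$ and $\rho_*$ by*
$$\alpha_*+\frac{\gamma R\alpha_*}{\gamma+R\alpha_*}=1,\qquad p_m(\Lambda_*)=\frac1s,\qquad \rho_*=\frac{\Lambda_*}{\alpha_*n},$$
*with $\alpha_*=1/(1+R)$ when $\gamma=\infty$. Fix $\delta\in(0,1)$.*

1. *If $\rho\ge(1+\delta)\rho_*$, the HT rule is uniformly consistent on $\Theta(\rho,R)$.*
2. *If $\rho\le(1-\delta)\rho_*$, the maximal error probability of every rule on $\Theta(\rho,R)$ tends to one.*

*Furthermore,*
$$\Lambda_*\sim\begin{cases}2(\sqrt{\log G}+\sqrt{\log s})^2,& m/\log G\to0,\\ 2\sqrt m\,(\sqrt{\log G}+\sqrt{\log s}),& m/\log G\to\infty.\end{cases}$$

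**Remark 2.** For $0<\gamma<\infty$, $\alpha_*$ strictly exceeds both terms in (3.2). With $\gamma=1$ and $R=2$ they are $0$ and $1/3$, while $\alpha_*=1/2$.

**Remark 3.** The order $s\psi_m$ in (A2) cannot be lowered. Suppose only that $G\to\infty$, $m+\ell=o(n)$ and $s\le G/2$. The proof of Theorem 2 shows that consistency is impossible if some active group has $n\rho_g\le\psi_m/2$. When $\sum_g\rho_g\le R$, consistency therefore requires $n\ge s\psi_m/(2R)$.

The proof of Theorem 1 has three steps. An exact averaging identity removes all inactive groups at once (Lemma 3). A deterministic inequality bounds the one-group prior by a two-group prior (Lemma 4). Finally, the Bayes factor of each active group is bounded below, using a coarse description of the posterior of the other groups (Lemmas 5–7 and Proposition 1).

## 4 Proofs

By invariance we take $\sigma_0=1$ and $\Gamma_g=\mathbf I$. All statements are for large $n$. Constants $C,c>0$ never depend on the small parameter $\varepsilon$ unless written $c_\varepsilon$.

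Put
$$x_g=\tau^2\lambda_g^2,\qquad u_g=\frac{x_g}{\sqrt{m_g}},\qquad V=\mathbf I+\sum_gu_gP_g,\qquad r=\frac{V^{-1}y}{\sigma}.$$
Let $\phi(x,\sigma^2)$ be the $N(0,\sigma^2V)$ density at $y$. The likelihood of $x$ is
$$M(x)=\int\phi(x,\sigma^2)\frac{d\sigma^2}{\sigma^2}\ \propto\ (\det V)^{-1/2}(y^TV^{-1}y)^{-n/2}.$$
Its integral over $\|y\|=1$ does not depend on $x$, so all posteriors below are almost surely proper.

Let $\pi_\tau$ be the prior density of $x_g$, and let $\mu$ be this prior restricted to $x>1/\ell$, without renormalization. On that range the derivative of $\log(x\pi_\tau(x))$ in $\log x$ lies in $[-9a/8,-7a/8]$. Hence, for $x>1/\ell$, $\tau'\le\tau$ and $t\ge1$,
$$\begin{gathered}\pi_{\tau'}(x)\le\pi_\tau(x)\le t^3\pi_\tau(tx),\qquad G^{-2}(1+x)^{-9a/8}\le x\pi_\tau(x)\le(1+x)^{-7a/8},\\ x\pi_\tau(x)=G^{-1+o(1)}\ \text{ uniformly on }[1/\ell,\ell^2].\end{gathered}\tag{4.1}$$

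**Lemma 1.** *Let $P_1,\dots,P_k$ be independent uniformly distributed projections whose ranks sum to $d$, and let $H$ be symmetric. With probability at least $1-2e^{-t}$,*
$$\Big|n\sum_i\operatorname{tr}(P_iH)-d\operatorname{tr}H\Big|\le2\|H\|_F\sqrt{dt}+2\|H\|t .$$
*If $P_1$ has rank $o(n)$ and $\|H\|\le1$, then $\|P_1(H-n^{-1}(\operatorname{tr}H)\mathbf I)P_1\|\le\varepsilon$ with probability at least $1-e^{-c_\varepsilon n}$.*

*Proof.* Let $P_i$ project on the columns of a standard Gaussian matrix $Z_i$. Then $E(Z_iZ_i^T\mid P_i)=nP_i$. By Jensen's inequality, the moment generating function of $n\sum\operatorname{tr}(P_iH)$ is at most that of $\sum\operatorname{tr}(Z_i^THZ_i)$. The stated bound is the standard Chernoff bound for this Gaussian quadratic form (Boucheron et al., 2013, Example 2.12). For the second claim, write $P_1=QQ^T$ with $Q$ a uniform orthonormal frame. Apply the rank-one case to $Qv$, with $v$ in a $1/4$-net of size $9^{o(n)}$. ∎

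Next fix $m$ and write $\psi=\psi_m$, so that $\psi^2\asymp\ell(m+\psi)$. The elementary bounds $I(m+d)\le\min(d/2,d^2/4m)$ and $I(m+2\psi)\ge\ell$ give $\psi\le w_m-m\le2\psi$. Define
$$J(w,\Lambda)=\tfrac12\sup_{t\ge0}\Big\{m\log(1+t)+\frac{\Lambda t}{1+t}-tw\Big\}.$$
Chernoff's inequality, together with $\log(1+t)\ge t-t^2/2$ and $t/(1+t)\ge t-t^2$, gives
$$P(\chi^2_m(\Lambda)\le w)\le e^{-J(w,\Lambda)},\qquad J(w,\Lambda)\ge\frac{(m+\Lambda-w)_+^2}{4m+8\Lambda}.\tag{4.2}$$

**Lemma 2.** *Fix $K$. The following hold uniformly in $m$, $w\in[m+\psi/2,m+K\psi]$ and $\Lambda,\Lambda'\in[0,K\psi]$.*

1. *$I'(w)\asymp\ell/\psi$, and $J$ is $O(\ell/\psi)$-Lipschitz in each argument.*
2. *$P(\chi_m^2(\Lambda)\le w)=e^{-J(w,\Lambda)+o(\ell)}$, and $P(w<\chi^2_m\le w+\psi/\ell)\ge e^{-I(w)-o(\ell)}$.*
3. *For each $\eta>0$ there is $c>0$ such that $\Lambda'\ge\max(\Lambda,w-m)+\eta\psi$ implies $J(w,\Lambda')\ge J(w,\Lambda)+c\ell$.*
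4. *If $w\ge w_m$, then $I(w)-\ell+J(w,\Lambda)\ge\min\{J(w_m,\Lambda),\ell\}$.*

*Proof.* (1) We have $I'(w)=k/2$ with $k=1-m/w$. A positive maximizer $t$ in the definition of $J$ solves $w=m/(1+t)+\Lambda/(1+t)^2$. Hence $t\le(m+\Lambda-w)/w=O(\ell/\psi)$. Both partial derivatives of $J$ are at most $t/2$ in absolute value.

(2) The variance of $\chi^2_m(\Lambda)$, and of its downward exponential tilts, is at most $2m+4\Lambda=O(\psi^2/\ell)$. Put $b=\psi\ell^{-1/4}$. If $m+\Lambda\le w-b$, use Chebyshev's inequality. Otherwise tilt the mean to $w-b$. The tilted law gives probability $1-o(1)$ to $[w-2b,w]$. By (1), the original density on that interval is $e^{-J(w,\Lambda)+o(\ell)}$ times the tilted one. For the second claim, Stirling's formula shows that the $\chi^2_m$ density is of order $\sqrt m\,w^{-1}e^{-I(w)}$.

(3) The function $J(w,\cdot)$ is convex and nondecreasing, and it vanishes on $[0,w-m]$. So the increment is at least $J(w,w-m+\eta\psi)$. Now use (4.2).

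(4) The derivative of $I+J$ in $w$ is $(k-t)/2$. If $t>k$, then $\Lambda\ge w(1+k)^2-m(1+k)$. Evaluating the supremum at $k$ then gives
$$J-I\ge\frac m2\Big\{\log\frac{1+k}{1-k}-2k\Big\}\ge0 .$$
So on $[w_m,\infty)$ the function $I+J$ is nondecreasing wherever $J<\ell$. Since $J$ is continuous and nonincreasing in $w$, the claim follows. ∎

**Lemma 3.** *Let $E'$ denote expectation over $(X_j)_{j\notin\mathcal A}$ given $(y,X_{\mathcal A})$. Let $b_j\sim\mathrm{Beta}(m_j/2,(n-m_j)/2)$ be independent, and put $\vartheta=\sum_{j\notin\mathcal A}u_jb_j$. For every $x$,*
$$E'M(x)=E_\vartheta\, M\Big(\frac{x_{\mathcal A}}{1+\vartheta},\,0\Big).$$

*Proof.* The inactive designs are independent of $(y,X_{\mathcal A})$. In the density $\phi$, group $j$ contributes an independent summand $\sigma\sqrt{u_j}P_j\xi_j$, with $\xi_j$ standard normal. After averaging over $P_j$, the vector $P_j\xi_j$ is spherically symmetric with squared length $\chi^2_{m_j}\overset d=b_j\chi^2_n$. It therefore has the law of $\sqrt{b_j}\,\xi_j$. So $E'\phi$ is the mixture over $\vartheta$ of centred normal densities with covariance
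$$\sigma^2\Big\{(1+\vartheta)\mathbf I+\sum_{g\in\mathcal A}u_gP_g\Big\}.$$
The measure $d\sigma^2/\sigma^2$ is invariant under $\sigma^2\mapsto(1+\vartheta)\sigma^2$, which gives the identity. ∎

Define the two-group measure $\tilde\mu=e^{13}\delta_0+(1+G^{-2})\mu$.

**Lemma 4.** *Let $f$ be $M$ as a function of one coordinate. Uniformly in the data and the other coordinates:*

1. *$\int f\,d\pi_{\tau'}\le\int f\,d\tilde\mu$ for all $\tau'\le\tau$;*
2. *$f(x)\le CnG^2(1+x)^{9a/8}\int f\,d\tilde\mu$ for all $x\ge0$;*
3. *$\int_{x\le K}f\,d\mu\le o(1)\int f\,d\tilde\mu$ for each fixed $K\ge1$.*

*Proof.* Write the projection of the group as $QQ^T$, with $Q$ an orthonormal frame of $m$ columns. Compute $V$ and $r$ with this coordinate set to zero, and put $B=Q^TV^{-1}Q\preceq\mathbf I$ and $\zeta=Q^Tr$. By Woodbury's identity,
$$2\log\frac{\phi(x,\sigma^2)}{\phi(0,\sigma^2)}=\zeta^T(u^{-1}\mathbf I+B)^{-1}\zeta-\log\det(\mathbf I+uB).\tag{4.3}$$

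Let $x\le x'$, $u'=x'/\sqrt m$ and $\theta=u(1+u')/\{u'(1+u)\}\le1$. For $b\in[0,1]$,
$$\frac u{1+ub}\le\theta\frac{u'}{1+u'b},\qquad \log(1+ub)\ge\frac u{u'}\log(1+u'b)\ge\theta\log(1+u'b)-uu'.$$
Apply these to the eigenvalues of $B$, and then use Hölder's inequality in $\sigma^2$. Since $muu'=xx'$,
$$f(x)\le e^{xx'/2}f(0)^{1-\theta}f(x')^\theta .\tag{4.4}$$

If $x\le1/\ell$ and $x'\in[1,2]$, then $\theta\le3/\ell$, so $f(x)\le e^{13}\{f(0)+G^{-4}f(x')\}$. Averaging over $x'\in[1,2]$ under $\mu$ gives
$$\sup_{x\le1/\ell}f(x)\le e^{13}f(0)+G^{-2}\int f\,d\mu .$$
With (4.1) this proves (1), and it proves (2) for $x\le1/\ell$. For larger $x$, the formula for $M$ shows that $f\ge e^{-1/2}f(x)$ on $[x,(1+1/n)x]$. So (2) follows from (4.1).

For (3), put $F=\int f\,d\mu$ and choose $x'\in[2K,4K]$ with $f(x')\le G^{1+o(1)}F$. For $x\le K$ we have $\theta\le\theta_0=(1+2K)/(2+2K)<1$. Hence (4.4) gives $f(x)\le G^{\theta_0+o(1)}\{f(0)+F\}$. Finally, $\mu(x\le K)=G^{-1+o(1)}$. ∎

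These inequalities are linear in $f$, so they can be applied to one coordinate after another.

For $\mathcal B\subset\mathcal A$, set $x_g=0$ outside $\mathcal B$ and put $Z_{\mathcal B}=\int M\,d\tilde\mu^{\otimes\mathcal B}$. Let $\nu_{\mathcal B}$ be the corresponding posterior of $(x,\sigma^2)$. Define $Z^0$ and $\nu^0$ in the same way from $\mu^{\otimes\mathcal A}$.

**Lemma 5.** *Let $\nu$ be $\nu_{\mathcal B}$ or $\nu^0$, and put $H=E_\nu(rr^T-V^{-1})$. Then $\operatorname{tr}H\ge-4s$, $E_\nu\|r\|^2\le n$ and $E_\nu\|r\|^4\le3n^2$.*

*Proof.* Given $x$, the posterior law of $y^TV^{-1}y/\sigma^2$ is $\chi^2_n$, and this variable is at least $\|r\|^2$. This gives the moment bounds.

By (4.1), for $t\ge1$ the image of $\mu$ under $x\mapsto tx$ is at most $t^2\mu$, and likewise for $\tilde\mu$. So Jensen's inequality gives $E_\nu\log\{M(tx)/M(x)\}\le2s\log t$. The derivative of $\log M(tx)$ in $\log t$ is
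$$\tfrac12\Big\{\operatorname{tr}V^{-1}-n\frac{\|V^{-1}y\|^2}{y^TV^{-1}y}\Big\},$$
which is bounded by $n/2$ in absolute value. Its $\nu$-mean at $t=1$ is $-\operatorname{tr}H/2$. Divide by $\log t$ and let $t\downarrow1$. ∎

For $u=(u_g)_{g\in\mathcal B}$, let $\alpha(u)$ solve $F_u(\alpha)=1$, where
$$F_u(t)=t+\frac1n\sum_{g\in\mathcal B}\frac{m_gu_gt}{1+u_gt}.$$
Note that $F_u'\ge1$. Put $T=\sum_{g\in\mathcal B}(P_g-m_g\mathbf I/n)$.

**Lemma 6.** *Fix $u\ge0$ and let $\hat\alpha=\operatorname{tr}V^{-1}/n$. With probability at least $1-e^{-c_\varepsilon n}$, where $c_\varepsilon$ does not depend on $u$,*
$$|\hat\alpha-\alpha(u)|\le\varepsilon,\qquad |n^{-1}\operatorname{tr}(TV^{-1})+\hat\alpha(1-\hat\alpha)|\le\varepsilon,\qquad\|T\|_F^2\le C(n+s\bar m).$$

*Proof.* Write $P_g=Q_gQ_g^T$ and set
$$V_g=V-u_gP_g,\qquad B_g=Q_g^TV_g^{-1}Q_g,\qquad D_g=u_gB_g(\mathbf I+u_gB_g)^{-1}.$$
Woodbury's identity gives
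$$Q_g^TV^{-1}Q_g=B_g-B_gD_g,\qquad\sum_g\operatorname{tr}D_g=n(1-\hat\alpha),\qquad0\le\operatorname{tr}(V_g^{-1}-V^{-1})\le\operatorname{tr}D_g\le m_g .$$
Since $P_g$ is independent of $V_g$, Lemma 1 shows that, with the stated probability and for all $g$,
$$\|B_g-\hat\alpha\mathbf I\|\le\varepsilon/2,\qquad|\operatorname{tr}B_g-m_g\operatorname{tr}V_g^{-1}/n|\le4\sqrt{m_g}.$$

The identity for $\sum_g\operatorname{tr}D_g$ now gives $F_u((\hat\alpha-\varepsilon)_+)\le1\le F_u(\hat\alpha+\varepsilon)$, which is the first claim. Summing the identities for $Q_g^TV^{-1}Q_g$ gives
$$\operatorname{tr}(TV^{-1})=-\sum_g\operatorname{tr}(B_gD_g)+O(s\sqrt{\bar m}+\bar m),$$
and the second claim follows from (A2). Finally, apply Lemma 1 with $H=vv^T$ and $t=4n$ over a $1/4$-net of the sphere. This gives $\|T\|\le C(1+\sqrt{s\bar m/n})$. ∎

Now let $\mathcal B$ be $\mathcal A$ or $\mathcal A\setminus\{g\}$, and put $\sigma_{\mathcal B}^2=1+\sum_{h\in\mathcal A\setminus\mathcal B}\rho_h$. Then $y=X_{\mathcal B}\beta_{\mathcal B}+\sigma_{\mathcal B}e_{\mathcal B}$, where $e_{\mathcal B}$ is standard normal and independent of $X_{\mathcal B}$. Define
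$$u^0_h=\frac{n\rho_h}{\sigma_{\mathcal B}^2m_h},\qquad V_0=\mathbf I+\sum_{h\in\mathcal B}u_h^0P_h,\qquad r_0=\frac{V_0^{-1}y}{\sigma_{\mathcal B}},\qquad\alpha_{\mathcal B}=\alpha(u^0)\ge\alpha .$$

The next proof compares fixed with Gaussian coefficients, in the spirit of Dicker (2016). It also uses the square-root device of Walker (2004).

**Lemma 7.** *Fix $\varepsilon>0$, and let $\mathcal G$ be the set of $(x,\sigma^2)$ such that*
$$|\sigma^2/\sigma_{\mathcal B}^2-1|\le\varepsilon,\qquad|\operatorname{tr}V^{-1}-\alpha_{\mathcal B}n|\le\varepsilon n,\qquad\|r-r_0\|\le\varepsilon\sqrt n .$$
*With probability at least $1-(nG)^{-3}$, the following all hold: $\nu_{\mathcal B}(\mathcal G^c)\le(nG)^{-3}$; $\|e_{\mathcal B}\|^2\le2n$; and both $\|r_0\|^2$ and $\langle r_0,e_{\mathcal B}\rangle$ are within $\varepsilon n$ of $\alpha_{\mathcal B}n$.*

*Proof.* Rescale so that $\sigma_{\mathcal B}=1$, and put $\Delta=s\log(nG)$. Then
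$$\Delta(n+s\bar m)=o(n^2).\tag{4.5}$$
This follows from (A2) if $G\ge n^{1/4}$. Otherwise it follows from $s<n^{1/4}$ and $\bar m\le n$.

*Step 1: Gaussian coefficients.* Given $P_h$, the vector $X_h\beta_h$ has a uniform direction in the range of $P_h$ and an independent squared length $\rho_h\chi^2_n$. Let $P^*$ be the law obtained by replacing this squared length by $n\rho_h\chi^2_{m_h}/m_h$. The density ratio of $\chi^2_n/n$ to $\chi^2_{m_h}/m_h$ is largest at 1, where it is at most $C\sqrt n$. So $P\le e^{C\Delta}P^*$.

Under $P^*$ and given the projections, $y\sim N(0,V_0)$ and $r_0\sim N(0,V_0^{-1})$. Also $e_{\mathcal B}-r_0\sim N(0,\mathbf I-V_0^{-1})$ is independent of $y$. By Lemma 6 and Gaussian concentration, the claims about $r_0$ and $e_{\mathcal B}$ fail with $P$-probability at most $e^{C\Delta-c_\varepsilon n}$.

*Step 2: a bound on the posterior density.* Maximizing over $\sigma^2$ gives $\phi(x,\sigma^2)\le C\sqrt n\,M(x)$. So Lemma 4(2) yields
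$$\phi\le e^{C\Delta}Z_{\mathcal B}\prod_h(1+x_h)^{9a/8}.$$
In particular, by (A3), the $N(0,V_0)$ density $\phi_0$ is at most $e^{C\Delta}Z_{\mathcal B}$. Therefore
$$\phi/Z_{\mathcal B}\le e^{C\Delta}\prod_h(1+x_h)^{9a/16}\sqrt{\phi/\phi_0}.$$

Put $A=(\sigma^2V)^{-1}$, $A_0=V_0^{-1}$ and $D=(A+A_0)^{-1/2}(A-A_0)(A+A_0)^{-1/2}$. The eigenvalues of $D$ are $d_i=(\gamma_i-1)/(\gamma_i+1)$, where the $\gamma_i$ are those of $A_0^{-1}A$. As a function of $y$, $\sqrt{\phi\phi_0}$ is $\mathfrak a$ times the density of $\mathbb Q=N(0,2(A+A_0)^{-1})$, where
$$\mathfrak a=\prod_i(1-d_i^2)^{1/4}\le\min\big\{e^{-\|D\|_F^2/4},\ (4\|V_0\|/\sigma^2)^{1/4},\ (4\sigma^2\|V\|)^{1/4}\big\}.$$

Since $\|V\|\le1+\sum x_h$, the factor $\mathfrak a^{1/2}$ has a nonrandom bound whose $d\sigma^2/\sigma^2$-integral is at most $C\Delta+\log(1+\sum x_h)$. The remaining integral over $x$ is at most $e^{C\Delta}$ by (4.1). Hence
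$$E\,\nu_{\mathcal B}(\mathcal G^c)\le e^{C\Delta}\sup_{x,\sigma^2}E\big[\mathfrak a^{1/2}\,\mathbb Q\{y:(x,\sigma^2)\notin\mathcal G\}\big],\tag{4.6}$$
where the last expectation is over the projections.

*Step 3: identification of $\sigma^2$.* Fix $(x,\sigma^2)$ and a large constant $K$. The event $\|D\|_F^2>K\Delta$ contributes at most $e^{-K\Delta/8}$ to the expectation in (4.6). So assume $\|D\|_F^2\le K\Delta$.

Put $\varsigma=(1+\sigma^2)/2$ and $\tilde V=(V_0+\sigma^2V)/(1+\sigma^2)$. The matrix $\tilde V$ has the form required in Lemma 6. Outside an exponentially small event, that lemma holds for $V_0$ and $\tilde V$ with a tolerance $\varepsilon'$ that is a small multiple of $\varepsilon$.

The matrix $(\varsigma\tilde V)^{-1}-V_0^{-1}$ equals $A_0^{1/2}D'A_0^{1/2}$, where $D'$ is symmetric with eigenvalues $d_i$. So its squared Frobenius norm is at most $K\Delta$. By Cauchy–Schwarz and (4.5), its inner products with $\mathbf I$ and with $T$ are $o(n)$. With $\tilde\alpha=\operatorname{tr}\tilde V^{-1}/n$, and since $\varsigma\ge1/2$, this says
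$$\frac{\tilde\alpha}\varsigma=\alpha_{\mathcal B}+O(\varepsilon'),\qquad\frac{\tilde\alpha(1-\tilde\alpha)}\varsigma=\alpha_{\mathcal B}(1-\alpha_{\mathcal B})+O(\varepsilon').$$
As $\alpha_{\mathcal B}\ge\alpha_0$, division gives $\tilde\alpha=\alpha_{\mathcal B}+O(\varepsilon')$. It follows that $\sigma^2=1+O(\varepsilon')$.

Now $\|A+A_0\|\le3$, so $\|A-A_0\|_F=o(\sqrt n)$. This gives the trace condition in $\mathcal G$. For the last condition, write
$$r-r_0=\sigma(A-A_0)y+(\sigma-1)A_0y .$$
Under $\mathbb Q$, the covariance of $(A-A_0)y$ has norm at most 6 and trace at most $6K\Delta$. The covariance of $A_0y$ is at most $2\mathbf I$. So $\|r-r_0\|\le\varepsilon\sqrt n$ except with $\mathbb Q$-probability $e^{-c_\varepsilon n}$.

Thus (4.6) is at most $e^{C\Delta}(e^{-K\Delta/8}+e^{-c_\varepsilon n})\le(nG)^{-7}$ for large $K$. Markov's inequality finishes the proof. ∎

**Proposition 1.** *Under the assumptions of Theorem 1, $Z_{\mathcal A}/Z^0\to1$ in probability.*

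**Proof of Proposition 1.** We have $Z_{\mathcal A}\,\nu_{\mathcal A}(\text{all }x_g\ne0)=(1+G^{-2})^sZ^0$. So it suffices to show that $\sum_{g\in\mathcal A}E\,\nu_{\mathcal A}(x_g=0)\to0$.

Fix a small $\varepsilon$ and a group $g\in\mathcal A$. Put $\mathcal B=\mathcal A\setminus\{g\}$, write $\psi=\psi_{m_g}$, and drop the index $g$ from $m,\rho,\Lambda,P$. Note that $\nu_{\mathcal A}(\cdot\mid x_g=0)=\nu_{\mathcal B}$.

If $\rho>\varepsilon^2$, apply Lemma 7 to $\mathcal A$ and to $\mathcal B$ with tolerance $\varepsilon^2/4$. The two ranges for $\sigma^2$ are disjoint, so $E\,\nu_{\mathcal A}(x_g=0)\le4(nG)^{-3}$.

From now on let $\rho\le\varepsilon^2$. We have $\nu_{\mathcal A}(x_g=0)\le e^{13}\min(1,1/\mathcal R)$, where
$$\mathcal R=\int E_{\nu_{\mathcal B}}\frac{\phi(x_{\mathcal B},x_g,\sigma^2)}{\phi(x_{\mathcal B},0,\sigma^2)}\,\mu(dx_g).$$
Condition on $(y,X_{\mathcal B})$ in the event of Lemma 7. This fixes $\nu_{\mathcal B}$ and the matrix $H$ of Lemma 5.

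By Gaussian conditioning of $X_g\beta_g$ on $e_{\mathcal B}$, the range of $P$ is spanned by $\xi+h$ and the columns of $Z'$. Here $h=\sqrt\rho\,e_{\mathcal B}$, and $[\xi,Z']$ is an independent $n\times m$ standard Gaussian matrix. Also $\|h\|^2\le\min(C\Lambda,2\varepsilon^2n)$. The estimates in Steps 1 and 2 hold with conditional probability $1-O(G^{-2})$.

*Step 1: the score.* Put $v=r_0/\|r_0\|$, $b=\psi+\Lambda$ and $H_1=H-\alpha_{\mathcal B}(nvv^T-\mathbf I)$. By Lemmas 5 and 7, $\|H_1\|_F\le C\varepsilon n$ and $\operatorname{tr}H_1\ge-4s$, and the nuclear norm of $H_1$ is at most $4n$.

Write $P=P'+zz^T/\|z\|^2$, where $P'$ projects on the columns of $Z'$ and $z=(\mathbf I-P')(\xi+h)$. Then $\|z\|^2=n(1+O(\varepsilon))$. Since $sm/n=o(\psi)$, Lemma 1 gives $\operatorname{tr}(P'H_1)\ge-C\varepsilon\psi$. The Gaussian quadratic form bound, applied given $P'$, yields
$$|z^TH_1z|\le4n+C\varepsilon n(\ell+\sqrt{\ell\Lambda}+\Lambda).$$
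So $\operatorname{tr}(PH_1)\ge-C\varepsilon b$.

Let $S\sim\chi^2_n$ be an independent auxiliary variable. Then $U=S\,v^TP'v\sim\chi^2_{m-1}$, and
$$|nv^TP'v-U|\le C(m+\psi)\sqrt{\ell/n}=o(\psi).$$
Moreover $\|P'v\|=o(1)$, and
$$\langle v,z\rangle=\|(\mathbf I-P')v\|N+\langle v,h\rangle-\langle P'v,h\rangle,$$
with $N$ standard normal and independent of $U$. Put $W=U+(N+\langle v,h\rangle)^2$. Combining these estimates,
$$\operatorname{tr}(PH)\ge\alpha_{\mathcal B}(W'-m),\qquad W'=W-C\varepsilon b.\tag{4.7}$$
Here $W\sim\chi^2_m(\langle v,h\rangle^2)$, and Lemma 7 gives $\langle v,h\rangle^2\ge(1-C\varepsilon)\Lambda$.

*Step 2: the curvature.* Let $B$ and $\zeta$ be as in (4.3). The projection $P$ is within $C\varepsilon$ in norm of the uniformly distributed projection on the columns of $[\xi,Z']$. So at each point of $\mathcal G$, Lemma 1 gives $\|B-\alpha_{\mathcal B}\mathbf I\|\le C\varepsilon$ except with probability $e^{-c_\varepsilon n}$.

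By Fubini's theorem and Markov's inequality, the points where this fails, including $\mathcal G^c$, have $\nu_{\mathcal B}$-mass at most $2n^{-3}$. We also have $E_{\nu_{\mathcal B}}\|r\|^4\le3n^2$ and $E_{\nu_{\mathcal B}}(\|\zeta\|^2-\operatorname{tr}B)=\operatorname{tr}(PH)$. Therefore
$$E_{\nu_{\mathcal B}}\,\zeta^T(B-\alpha_{\mathcal B}\mathbf I)\zeta\le C\varepsilon\{\operatorname{tr}(PH)+m\}+1.\tag{4.8}$$

*Step 3: the Bayes factor.* Put $q=u/(1+u\alpha_{\mathcal B})\le1/\alpha_0$. Both terms of (4.3) are convex in $B$. Their tangents at $\alpha_{\mathcal B}\mathbf I$ show that (4.3) is at least
$$-m\log(1+u\alpha_{\mathcal B})+q(\|\zeta\|^2-\operatorname{tr}B+m\alpha_{\mathcal B})-q^2\zeta^T(B-\alpha_{\mathcal B}\mathbf I)\zeta .$$
Take the $\nu_{\mathcal B}$-mean and use (4.8). For small $\varepsilon$ the resulting bound is increasing in $\operatorname{tr}(PH)$.

Parametrize $u$ by $1+u\alpha_{\mathcal B}=w/m$. Define $w^+$ by $I(w^+)=3\ell$, so that $w^+\le m+6\psi$, and put $W''=\min(W',w^+)$. For $m<w\le W''$, (4.7) shows that the mean of (4.3) is at least
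$$2I(w)-C\varepsilon(w-m)^2/w-C\ \ge\ 2I(w)-C\varepsilon\ell .$$

Suppose $W'\ge w_m$, and let $w$ range over $[W''-\varepsilon\psi,W'']$. Then $x_g=(w-m)/(\alpha_{\mathcal B}\sqrt m)$ ranges over a subinterval of $[1,\ell^2]$ of logarithmic length at least $c\varepsilon$. Its $\mu$-mass is $G^{-1+o(1)}$. Jensen's inequality and Lemma 2(1) give
$$\mathcal R\ge\exp\{I(W'')-\ell-C\varepsilon\ell\}\qquad\text{whenever }W'\ge w_m.\tag{4.9}$$

*Step 4: summation.* Let $K$ be a large absolute constant. If $\Lambda>K\psi$, then (4.2) gives $P(W'<w^+)\le G^{-2}$. So $E\min(1,1/\mathcal R)\le G^{-2+C\varepsilon}$.

If $\Lambda\le K\psi$, split $[w_m,w^+]$ into $O(1/\varepsilon)$ intervals of length at most $\varepsilon\psi$. Apply (4.9), (4.2) and parts (1) and (4) of Lemma 2 on each interval. Use (4.2) for the event $W'<w_m$, and (4.9) for $W'>w^+$. This gives
$$E\min(1,1/\mathcal R)\le G^{C\varepsilon}\{e^{-J(w_m,\Lambda)}+G^{-1}\}.$$

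Since $p_m((1-\delta)\Lambda)\to0$ uniformly in $g$, Chebyshev's inequality forces $(1-\delta)\Lambda\ge w_m-m-o(\psi)$. Parts (2) and (3) of Lemma 2 then give $e^{-J(w_m,\Lambda)}\le G^{-c}p_m((1-\delta)\Lambda)$, where $c$ depends only on $\delta$. Altogether,
$$\sum_{g\in\mathcal A}E\,\nu_{\mathcal A}(x_g=0)\le G^{C\varepsilon}\{G^{-c}\mathcal E_n(1-\delta)+s/G\}.$$
This tends to zero if $\varepsilon$ is small enough. ∎

**Proof of Theorem 1.** Let $Z=\int M\,d\pi_\tau^{\otimes G}$. For fixed $\vartheta$, the variable $x_g/(1+\vartheta)$ has density $\pi_{\tau'}$ with $\tau'\le\tau$. So Lemmas 3 and 4(1) give
$$E'Z\le Z_{\mathcal A}.\tag{4.10}$$

By Assumption 1 and Markov's inequality, there is $\varepsilon_n\to0$ such that $\mathcal N=\{\sum_{j\notin\mathcal A}x_j\le\varepsilon_n\}$ has prior probability $\pi(\mathcal N)\to1$. Let $\mathbb M$ be the product of the $\nu^0$-law of $x_{\mathcal A}$ and the prior of the inactive coordinates conditioned on $\mathcal N$. Put $Y=M(x)/M(x_{\mathcal A},0)$.

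The part of $Z$ coming from $\mathcal N\cap\{x_g>1/\ell\text{ for all }g\in\mathcal A\}$ is $\pi(\mathcal N)Z^0\,\mathbb MY$. So (4.10) and Proposition 1 give $E'\mathbb MY\le1+o_P(1)$.

For a bound in the other direction, put $\Xi=\sum_{j\notin\mathcal A}u_jP_j$, and compute $V$ and $r$ at $(x_{\mathcal A},0)$. The inequalities $\log(1+t)\le t$ and $(1+t)^{-1}\le1-t+t^2$ give
$$2\log\frac{\phi(x,\sigma^2)}{\phi(x_{\mathcal A},0,\sigma^2)}\ge\operatorname{tr}\{\Xi(rr^T-V^{-1})\}-\|\Xi r\|^2 .$$
On $\mathcal N$ we have $E'\Xi=\omega\mathbf I$ with $\omega\le\varepsilon_n\sqrt{\bar m}/n$, and $E'\Xi^2\preceq(\omega^2+\varepsilon_n^2/n)\mathbf I$. Jensen's inequality in $\sigma^2$ and Lemma 5 now give $E'\mathbb M\log Y\ge-o(1)$.

Hence $E'\mathbb M(Y-1-\log Y)\to0$ in probability, which implies $E'\mathbb M|Y-1|\to0$ in probability. By (4.10), the remaining part of $Z$ is then $o_P(Z^0)$. So the posterior of $x$ is within $o_P(1)$ of $\mathbb M$ in total variation.

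By Lemma 4(1), the normalizing constant of $\Pi_{\mathcal A}$ lies between $Z^0$ and $Z_{\mathcal A}$. So $\Pi_{\mathcal A}$ is within $o_P(1)$ of $\nu^0$, which proves the total variation claim.

Under $\mathbb M$, we have $1-\kappa_j\le\varepsilon_n$ for all $j\notin\mathcal A$. By Lemma 4(3), $\max_{g\in\mathcal A}\mathbb M(x_g\le K)\le o(1)Z_{\mathcal A}/Z^0$ for every fixed $K$. This proves the first claim. ∎

**Proof of Theorem 2.** Write $\psi=\psi_m$, and use $g$ to label the $s$ strengths. By passing to subsequences, we may assume that $m/\ell\to\infty$ or $m=O(\ell)$, and that one of the two cases below holds for all $n$.

*Step 1: a set of hard groups.* By (4.2), for a large constant $K$ the groups with $\Lambda_g>K\psi$ contribute $o(1)$ to $\mathcal E_n(1+\delta)$. Call the other groups weak. Put $w'=w_m-\eta\psi$ for a small fixed $\eta$. By Lemma 2(1), $I(w')\le(1-c_1)\ell$ for some $c_1>0$.

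*Case (I): some $g$ has $(1+\delta/2)\Lambda_g\le w_m-m$.* Take $\mathcal H=\{g\}$. For small $\eta$ we have $m+\Lambda_g\le w'-c\psi$.

*Case (II): there is no such $g$.* For small $\eta$, parts (1)–(3) of Lemma 2 give $\sum_{g\text{ weak}}e^{-J(w',\Lambda_g)}\ge G^{c}$. Each term is at most 1. So for a fixed $0<c_2<\min(c,c_1)$, there is a set $\mathcal H$ of weak groups with
$$G^{c_2}\le\sum_{g\in\mathcal H}e^{-J(w',\Lambda_g)}\le G^{c_2}+1 .$$

*Step 2: a prior.* Place the $s$ labels at uniformly random distinct positions. For $g\in\mathcal H$, draw $\beta_g$ uniformly on the sphere of radius $\sqrt{\rho_g}$. The other coefficients are drawn as follows.

- If $m/\ell\to\infty$, draw $\beta_g\sim N(0,\rho_g\mathbf I/m)$, and put $y_*=e+\sum_{g\notin\mathcal H}X_g\beta_g$.
- If $m=O(\ell)$, draw them on their spheres, reveal them to the rule, and put $y_*=e$.

In both cases $\beta\in\Theta_n(\delta')$ with probability tending to one. It therefore suffices to show that under this prior every rule succeeds with probability tending to zero.

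Given the designs and positions, $y_*\sim N(0,\Sigma)$ for some $\Sigma\succeq\mathbf I$, and $\operatorname{tr}\Sigma^{-1}=\alpha n(1+o_P(1))$. When $m=O(\ell)$, this holds because $1-\alpha\le sm/n\to0$. When $m/\ell\to\infty$, it follows from Lemma 6. Indeed, $X_gX_g^T=(1+o_P(1))nP_g$ uniformly in the Loewner order, and deleting $\mathcal H$ changes $\alpha$ by at most $\sum_{g\in\mathcal H}\rho_g=O(s\psi/n)=o(1)$.

Put $B_j=X_j^T\Sigma^{-1}X_j$. Since $m+\ell=o(n)$, a net argument gives a number $n'\sim\alpha n$ and an event $\Omega$ of probability $1-o(1)$ on which
$$(1-o(1))n'\mathbf I\preceq B_j\preceq n'\mathbf I$$
for every position $j$ not occupied by a label outside $\mathcal H$. The event $\Omega$ depends only on the designs and on the positions of the labels outside $\mathcal H$.

On $\Omega$, take independent standard normal vectors $\xi_g$ and define, for $g\in\mathcal H$,
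$$\zeta_g=\sqrt{n'}\beta_g+X_g^T\Sigma^{-1}y_*/\sqrt{n'}+(\mathbf I-B_g/n')^{1/2}\xi_g .$$

*Step 3: success is unlikely when some $\zeta_g$ is short.* Fix $g\in\mathcal H$. Condition on all designs, the positions of the other labels, and the coefficients of the other groups in $\mathcal H$. The data reduce to $y'=X_j\beta_g+y_*$, with $j$ uniform on $G-s+1$ positions.

For each $j$, adjoin the observation $(n'\mathbf I-B_j)^{1/2}\beta_g+\xi_g$. In the enlarged experiment $\zeta_g$ is a statistic with law $N(\sqrt{n'}\beta_g,\mathbf I)$. The likelihood ratio of $\beta_g$ against 0 is $\exp(\sqrt{n'}\langle\beta_g,\zeta_g\rangle-n'\rho_g/2)$. Its average over the sphere is $\mathcal L(\|\zeta_g\|^2)$, where $\mathcal L$ is the increasing density ratio of $\chi^2_m(n'\rho_g)$ to $\chi^2_m$.

Under $\beta_g=0$ the law of $y'$ does not depend on $j$, and the output of a rule is correct for at most one $j$. Hence
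$$P(\widetilde{\mathcal A}=\mathcal A,\ \|\zeta_g\|^2\le w',\ \Omega)\le\frac{\mathcal L(w')}{G-s+1}.$$
By monotonicity and Lemma 2,
$$\mathcal L(w')\le\frac{P(\chi^2_m(n'\rho_g)\le w'+\psi/\ell)}{P(w'<\chi^2_m\le w'+\psi/\ell)}\le G^{1-c_1+o(1)}e^{-J(w',\Lambda_g)}.$$
So these probabilities sum to $o(1)$ over $g\in\mathcal H$.

*Step 4: some $\zeta_g$ is short.* Put $r_*=\Sigma^{-1}y_*$ and $z_g=X_g^Tr_*/\|r_*\|$. For $g\in\mathcal H$, the $z_g$ are independent standard normal vectors, independent of $\beta$. So the variables $W_g=\|z_g+\sqrt{\alpha n}\beta_g\|^2$ are independent $\chi^2_m(\Lambda_g)$.

With probability tending to one, the following hold for all $g\in\mathcal H$:

- $\|z_g\|^2=m+O(\psi)$ and $\sqrt n\langle\beta_g,z_g\rangle=O(\psi)$;
- the last term of $\zeta_g$ has squared norm $m-\operatorname{tr}B_g/n'+o(\psi)$, and its inner product with the other two terms is $o(\psi)$;
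- $\operatorname{tr}B_g=m\operatorname{tr}\Sigma^{-1}+O(\sqrt{mn\ell})$.

Expanding the square gives
$$\|\zeta_g\|^2-W_g=m(\|r_*\|^2-\operatorname{tr}\Sigma^{-1})/n'+o(\psi).$$
The first term does not depend on $g$ and is $O_P(m/\sqrt n)=o_P(\psi)$.

It remains to see that $\min_{g\in\mathcal H}W_g\le w'-o(\psi)$ with probability tending to one, for any given $o(\psi)$ sequence. In Case (I) this is Chebyshev's inequality. In Case (II) it follows from independence, since by Lemma 2 the individual probabilities sum to at least $G^{c_2-o(1)}$. Together with Step 3, this gives $P(\widetilde{\mathcal A}=\mathcal A)\to0$. ∎

For Remark 3, run Case (I) with $\eta=1/4$ and all other coefficients revealed. Then $\Sigma=\mathbf I$, $\alpha$ is replaced by 1, and $s\psi=o(n)$ is not used.

**Proof of Corollary 1.** We may assume $\delta<1$. Theorem 2, applied along subsequences, gives $\mathcal E_n(1+\delta/2)\to0$. The right side of (3.1) is a concave increasing function of $\alpha n$ that vanishes at zero. So for a fixed profile, $\alpha$ is nondecreasing in $n$. Multiplying the sample size by $1+\delta$ therefore multiplies each $\Lambda_g$ by at least $1+\delta$, and Theorem 1 applies. ∎

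**Proof of Corollary 2.** Chebyshev's inequality and (4.2) give $w_m-m-o(\psi)\le\Lambda_*\le C\psi$. For fixed $\eta\in(0,1)$, parts (2) and (3) of Lemma 2 give $sp_m((1+\eta)\Lambda_*)\to0$. They also give $sp_m((1-\eta)\Lambda_*)\ge G^c$, unless $(1-\eta/2)\Lambda_*\le w_m-m$. In that case $p_m((1-\eta)\Lambda_*)\to1$.

By concavity of the summands of (3.1) in $\rho_g$, we have $\alpha\ge\alpha_*-o(1)$ on $\Theta(\rho,R)$. So if $\rho\ge(1+\delta)\rho_*$, Theorem 1 applies to every sequence in this class. This proves part 1.

For part 2, give $\lceil s/\log s\rceil$ groups the strength $(1-\delta/2)\rho_*$, and the others the strength $(1-2\delta')R/s$. Since $s\rho_*\to0$, for small $\delta'$ we have $\Theta_n(\delta')\subset\Theta(\rho,R)$ and $\alpha\le(1+\delta/8)\alpha_*$. Hence
$$\mathcal E_n(1+\delta/8)\ge(s/\log s)\,p_m((1-\delta/4)\Lambda_*)\to\infty,$$
and Theorem 2 applies.

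Finally, $J(w_m,\Lambda_*)=\log s+o(\ell)$. If $m=o(\ell)$, then $w_m\sim2\ell$ and $J(w,\Lambda)=(\sqrt\Lambda-\sqrt w)_+^2/2+o(\ell)$. If $m/\ell\to\infty$, then $w_m-m\sim2\sqrt{m\ell}$ and $J(w,\Lambda)=(m+\Lambda-w)_+^2/(4m)+o(\ell)$. Solving gives the two formulas for $\Lambda_*$. ∎

## 5 Concluding Remarks

For independent Gaussian groups, the loss of orthogonality costs exactly the effective degrees of freedom of the active groups. The HT rule under the rescaled global-local $g$-prior pays this cost and no more. It needs neither an estimate of the sparsity level nor a known error variance.

The results have four limits.

1. Lemma 3 uses independence between groups and rotation invariance, so correlated groups need another argument.
2. The lower bound is proved for equal group sizes.
3. When $n$ is of the same order as $s\psi_{\bar m}$, Lemma 7 no longer identifies $\sigma^2$. We have not determined the constant attained by the posterior there.
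4. The theorems concern the exact posterior and make no claim about the mixing time of a sampler.
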